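# Graphical Models for Counts with Unknown Margins: Unequal Depths and a Sharp log\* Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Network inference from sequencing counts usually assumes log-normal expression levels. The latent Gaussian copula model for count data drops this assumption. We determine what dropping it costs when a total depth $B$ is divided among cells. We assume that the $p$ gene-specific latent margins have bounded, separated quartiles and that the precision matrix has bounded absolute row sums. No smoothness is assumed.

Let $N=B/\log p$. Over all estimators and all allocations fixed in advance, the minimax entrywise error for the latent correlation matrix has order $\sqrt{\log^*N/N}$, where $\log^*N$ counts the logarithms needed to bring $N$ down to 1. An optimal design mixes many shallow cells with a few deep ones. Its estimator uses only pairs of genes, and it works for an unknown measurement law with unbiased replicates and a fourth-moment bound. When $p\ge\log N$, choosing each depth from the data of earlier cells does not improve the rate. Equal depths cannot do better than $(N\log N)^{-1/3}$. Hence recovering a network with edge strengths at least $\kappa$ by a fixed design takes a budget of order $\kappa^{-2}\log^*(1/\kappa)\log p$, whereas equal depths need at least order $\kappa^{-3}\log p/\log(1/\kappa)$.

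## 1. Introduction

In single-cell RNA sequencing, the count of a gene is commonly modeled as a Poisson variable whose mean is the depth of the cell times a latent expression level (Sarkar & Stephens, 2021). The gene network is the conditional independence graph of the latent levels. Huang et al. (2025) place such hierarchical models in a *marginally recoverable* family, whose parameters can be estimated two coordinates at a time. For log-normal levels with known means, their Theorem 4.3 gives the entrywise rate $\sqrt{\log p/n}$ from $n$ cells of constant depth. Their Example 2.5 is more flexible, because the latent levels need only have a Gaussian copula. *Their guarantees do not cover this example when the marginal transformation is unknown.*

Without measurement noise, unknown margins are free. Rank correlations attain the Gaussian rate in the nonparanormal model (Liu et al., 2009, 2012; Xue & Zou, 2012), and the same holds for binary data (Fan et al., 2017). *These methods require each observation to be a monotone function of its latent variable, which a Poisson count is not.* Removing Poisson noise is a deconvolution problem, where logarithmic rates are typical (Miao et al., 2021; Ali, 2026).

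A sequencing experiment can reduce the noise by measuring fewer cells more deeply. Zhang et al. (2020) recommend about one read per cell per gene for moments and parametric families. Kim et al. (2024) study the same trade-off for estimating a whole distribution in Wasserstein distance. *Neither work treats a latent network with unknown margins, and both optimize a common order of depth for all cells.*

This paper optimizes over all allocations of depth and makes three contributions, under the conditions of Section 4.

1) We construct a design with graded depths and a pairwise estimator with error $O(\sqrt{\log^*N/N})$. The margins may have atoms and heavy tails, and the measurement law may be unknown.

2) We prove that no fixed design does better. The factor $\log^*N$ is therefore the exact price of unknown margins. When $p\ge\log N$, it persists for designs that adapt from cell to cell.

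3) We prove that many different depths are necessary. Any bounded number of distinct depths loses a power of $N$, and a single depth cannot beat $(N\log N)^{-1/3}$.

Our estimator builds on multilevel Monte Carlo (Giles, 2008), with the split-sample differences used for nested expectations by Bujok et al. (2015). For one threshold probability, under density assumptions, equal inner sample sizes cost $\epsilon^{-3}$ for accuracy $\epsilon$ (Gordy & Juneja, 2010). Multilevel methods cost $\epsilon^{-5/2}$, or $\epsilon^{-2}\log^2\epsilon$ with adaptive inner sampling (Giles & Haji-Ali, 2019). The closest statistical work we know is the preprint *Replication Counts for Estimating a Distribution of Means*, which treats record lengths as design variables and applies paired multilevel corrections to a mixing law that may have atoms. Our target is a copula parameter, and the mixing laws are nuisance parameters. The new steps are a weight that avoids concentrations of mass at bounded total variance, and a lower bound that controls every depth at once.

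## 2. A Latent Gaussian Copula Family with Variable Depth

We first fix notation. For a matrix $\mathbf A$, let $\|\mathbf A\|_\infty$ be its largest absolute entry and $\|\mathbf A\|_{1,\infty}$ its largest absolute row sum. The standard normal distribution function and density are $\Phi$ and $\phi$. The bivariate Gaussian copula with correlation $\rho$ is $H_\rho$. We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most 1.

**Definition 2.1** (Measurement model). Each cell has an independent latent vector $\mathbf Z\sim N_p(\mathbf 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is a correlation matrix. Its latent levels are $\Lambda_j=g_j(Z_j)$, where the $g_j$ are unknown nondecreasing functions. Measuring the cell at an integer *depth* $S\ge1$ yields vectors $\mathbf V_1,\dots,\mathbf V_S$ that are i.i.d. given $\mathbf Z$. Their conditional law does not depend on the cell or on $S$, and
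$$\mathrm E(V_{sj}\mid\mathbf Z)=\Lambda_j .$$
The network is the support of $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}$. The *strength* of an edge $jj'$ is $|\Theta_{jj'}|$.

**Example 2.2** (Count data). Suppose that, given $\mathbf Z$, we observe independent counts $Y_j\sim\mathrm{Poisson}(S\Lambda_j)$. This is Example 2.5 of Huang et al. (2025), with a separate transformation for each gene as in Liu et al. (2009). Assigning each read at random to one of $S$ groups gives independent $\mathrm{Poisson}(\Lambda_j)$ replicates. The experiment is therefore equivalent to an instance of Definition 2.1, which we call a *Poisson model*.

**Example 2.3** (Other data types). Definition 2.1 also covers repeated binary measurements with unknown monotone links, and continuous measurements with unknown centered noise. The noise may be dependent across genes.

**Definition 2.4** (Designs). A design with *budget* $B$ assigns depths $S_1,S_2,\dots$ to cells, with $\sum_iS_i\le B$. It is *fixed* if the depths are chosen in advance. It is *sequential* if each depth, and the decision to stop, may depend on the data of earlier cells and on independent randomness.

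Throughout, $p\ge3$ and $N=B/\log p$. Estimators may be randomized.

## 3. Efficient Estimation

The procedure takes as input a constant $M\ge6$ that bounds the quantities in Conditions 4.1–4.3 below. In the upper bounds, $c$ and $C$ denote positive constants depending only on $M$.

### 3.1. The Graded Design

We describe one batch, which will achieve error of order $n^{-1/2}$ for a large parameter $n$. A cell at *level* $\ell$ has depth $2^\ell$, and the noise in its mean has scale $r_\ell=2^{-\ell/2}$. The top level is $L=\lceil\frac89\log_2n\rceil$.

The levels are grouped into stages. Start from $\lfloor L/2\rfloor$, which we assume is at least 256. Apply $k\mapsto\lceil16\log_2k\rceil$ as long as $k>2^{20}$. List the resulting numbers as $L_1<\dots<L_m=\lfloor L/2\rfloor$. Then
$$256\le L_1\le2^{20},\qquad L_{i-1}^2\le L_i\le2^{L_{i-1}/16}\ \ (i\ge2),\qquad m\le C\log^*n. \tag{1}$$
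For $0\le\ell\le L$, measure $n_\ell$ *main cells* at level $\ell$, where
$$n_\ell=\Big\lceil\frac{n}{2^\ell\beta_\ell}\Big\rceil,\qquad \frac1{\beta_\ell}=\sum_{i=1}^m\frac{L_i}{(L_i+\ell)^2}. \tag{2}$$
Also measure a large constant number of *location cells* at a large constant depth. Finally, for each $i$, measure $\lceil2^{L_i/2}\rceil$ *pilot cells* at level $L_i$.

The main cells cost at most $2mn+2^{L+1}$, and the others cost at most $C2^{3L/4}$. One batch thus costs at most $Cn\log^*n$.

### 3.2. Weights for Unknown Margins

Each gene is first processed on its own. Put $\delta=1/(6M)$, and let $\widetilde F$ be the empirical distribution function of the gene's replicate means in the location cells. Take the smallest $a\in[-M,M]$ such that
$$\widetilde F(a+\delta)\ge0.23,\qquad\widetilde F(a+4\delta)\le0.77, \tag{3}$$
or $a=0$ if there is none. Apply $x\mapsto(x-a-2\delta)/\delta$ to all measurements of the gene. Write $U_j$ for the image of $\Lambda_j$, and $U_j^{(\ell)}$ for the rescaled replicate mean at level $\ell$. This step places $[0,1]$ in the middle of the distribution of $U_j$.

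Thresholds near a concentration of latent mass are sensitive to noise, so we downweight them. Let $\nu_i$ be the empirical law of $U_j^{(L_i)}$ in the pilot cells. Define
$$R_{i,r}(t)=1+\int\frac{\nu_i(dx)}{\sqrt{|t-x|+r}},\qquad v_i(t)=\Big(1-\frac8{L_i}\log_2R_{i,r_{L_i}}(t)\Big)_+ . \tag{4}$$
With $v_0(t)=(\min\{t,1-t\})_+$, the weight of gene $j$ is $w_j=v_0v_1\cdots v_m$.

The logarithm in (4) spreads each cutoff over many levels. This choice is inspired by the theorem of Coifman & Rochberg (1980) that the logarithm of a maximal function has bounded mean oscillation.

### 3.3. The Pairwise Estimator

For a main cell at level $\ell\ge1$, let $\mathbf U'$ and $\mathbf U''$ be the rescaled means of the two halves of its replicates. For a bounded function $\varphi$, put
$$\Delta_0\varphi=\varphi(\mathbf U^{(0)}),\qquad\Delta_\ell\varphi=\varphi\Big(\frac{\mathbf U'+\mathbf U''}2\Big)-\frac{\varphi(\mathbf U')+\varphi(\mathbf U'')}2 .$$
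Let $\widehat P\varphi$ be the sum over $\ell\le L$ of the average of $\Delta_\ell\varphi$ over the main cells at level $\ell$. By telescoping, its mean is $\mathrm E\varphi(\mathbf U^{(L)})$.

Set $\widehat F_j(s)=\widehat P1\{u_j\le s\}$ and $\widehat F_{jj'}(s,t)=\widehat P1\{u_j\le s,\,u_{j'}\le t\}$. Let $\bar H_\rho$ be $H_\rho$ with both arguments clipped to $[1/10,9/10]$. The estimating function is
$$\Psi_{jj'}(\rho)=\iint w_j(s)\,w_{j'}(t)\Big\{\widehat F_{jj'}(s,t)-\bar H_\rho\big(\widehat F_j(s),\widehat F_{j'}(t)\big)\Big\}\,ds\,dt . \tag{5}$$

**Algorithm 1** (Graded-depth network estimation).

1. Run $\lceil40\log p\rceil$ independent batches with $n=cN/\log^*N$, where $c$ is small enough to respect the budget $B$.
2. In each batch and for each pair of genes, minimize $|\Psi_{jj'}(\rho)|$ over $|\rho|\le1-1/M$.
3. Let $\widehat\Sigma_{jj'}$ be the median of these minimizers, and put $\widehat\Sigma_{jj}=1$.
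4. Let $\epsilon_N$ be the error bound of Theorem 4.4. Following Cai et al. (2011), obtain column $j$ of $\widehat{\boldsymbol\Theta}$ by minimizing $\|\boldsymbol\theta\|_1$ subject to $\|\widehat{\boldsymbol\Sigma}\boldsymbol\theta-\mathbf e_j\|_\infty\le M\epsilon_N$. Use zero if this is infeasible.
5. Set all entries of absolute value at most $2M^2\epsilon_N$ to zero.

The procedure involves no integral of dimension greater than two.

## 4. Theoretical Properties

We use three conditions. Let $q_j^-$ and $q_j^+$ be the lower and upper quartiles of $\Lambda_j$, defined by the left-continuous quantile function.

**Condition 4.1** (Spread). For every $j$, $|q_j^\pm|\le M$ and $q_j^+-q_j^-\ge1/M$.

**Condition 4.2** (Noise). For every $j$, $\mathrm E\{(V_{sj}-\Lambda_j)^4\mid\mathbf Z\}\le M(1+|\Lambda_j|)^4$.

**Condition 4.3** (Precision matrix). $\|\boldsymbol\Theta\|_{1,\infty}\le M$.

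Let $\mathcal P(M)$ be the class of models in Definition 2.1 that satisfy these conditions. Every Poisson model satisfies Condition 4.2.

**Theorem 4.4** (Rate of convergence). *There is $C=C(M)$ such that, for $N\ge C$, Algorithm 1 uses a fixed design with budget $B$ and satisfies*
$$\Pr\Big(\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\infty\le\epsilon_N\Big)\ge1-p^{-3},\qquad\epsilon_N=C\sqrt{\frac{\log^*N}{N}},$$
*under every model in $\mathcal P(M)$. If also $\Pr(\Lambda_j\in I)\le M|I|^{1/4}$ for all $j$ and all intervals $I$, a simplified version of the algorithm attains the bound $CN^{-1/2}$ with the same probability.*

**Theorem 4.5** (Lower bounds). *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, take a design with budget $B$, and let $\epsilon$ be given by any of the following cases that applies.*

*(a) The design is fixed, and $\epsilon=c\sqrt{\log^*N/N}$.*

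*(b) The design is sequential, $p\ge N_0$, and $\epsilon=c\sqrt{\log^*(\min\{N,p\})/N}$.*

*(c) The design is fixed and uses at most $J$ distinct depths, and $\epsilon=cN^{-1/2+6^{-J-2}}$.*

*(d) The design is fixed and uses one depth, and $\epsilon=c(N\log N)^{-1/3}$.*

*Then there is a finite set of Poisson models in $\mathcal P(6)$, with levels in $[1,2]$, maximum degree two and all edge strengths at least $\epsilon$, such that:*

- *every estimator $\widehat{\boldsymbol\Sigma}$ has $\Pr(\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\infty>\epsilon)\ge1/25$ under some model in the set;*
- *every estimator of the network is wrong with probability at least $1/25$ under some model in the set.*

Theorem 4.4 and part (a) match up to constants. Part (b) gives the same order when $p\ge\log N$. Since the lower bounds use Poisson models, knowing that the noise is Poisson does not improve the rate.

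**Corollary 4.6** (Budget for network recovery). *Consider the models in $\mathcal P(M)$ whose edge strengths are all at least $\kappa$, where $0<\kappa\le\kappa_0(M)$. The smallest budget of a fixed design that recovers the signed network with worst-case error probability below $1/25$ has order*
$$\kappa^{-2}\,\log^*(1/\kappa)\,\log p .$$
*A design with equal depths needs a budget of at least $c\kappa^{-3}\log p/\log(1/\kappa)$. Both statements also hold for the subclass of Poisson models.*

The following informal picture explains the factor $\log^*$. Let a margin consist of tight clusters at spacing $h$. Rounding a Gaussian variable to these clusters acts like added noise, as in classical quantization theory (Widrow et al., 1996). Widening the clusters reduces this noise, and the change can hide a change in correlation.

Cells of depth much less than $h^{-2}$ cannot see the clusters. Cells of depth exponentially large in $h^{-2}$ waste their reads, because the cluster width can be chosen from only about $h^{-2}$ dyadic scales. A design must therefore pay the full parametric budget between these two depths. There are order $\log^*N$ disjoint ranges of this kind.

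## 5. Discussion

Under Conditions 4.1–4.3, unknown margins multiply the parametric budget by $\log^*$, provided that depths are allowed to differ. Requiring equal depths turns this into a polynomial loss. A small number of deep cells can therefore change the attainable rate of network estimation.

The results have several limits.

- The constants are not optimized, and we report no numerical experiments. The stages in (1) are chosen for the proof.
- The model assumes that depth can be increased without saturation. The deepest cells in our design have depth of order $n^{8/9}$.
- The lower bounds use gene-specific transformations. They do not cover designs that set a cell's depth by looking at that cell's own reads.
- We do not determine the optimal sequential rate for fixed $p$.

A natural next problem is the mixture setting of Huang et al. (2025), in which each unobserved cell type has its own network and its own unknown margins.

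## A. Theoretical Results and Proofs

Symbols introduced inside a proof are local to that proof.

### A.1. Proofs for Theorem 4.4

We work with one batch and, in the lemmas, with one gene, whose index we drop. Given the location cells, let $\mu$ and $F$ be the law and distribution function of $U$. Let $[u]$ be the point of $[0,1]$ nearest to $u$.

Condition 4.2 and the formula for the fourth moment of an i.i.d. mean give
$$\mathrm E\{(U^{(\ell)}-U)^4\mid\mathbf Z\}\le Cr_\ell^4(1+|U|)^4. \tag{6}$$
For $t\in[0,1]$ and $0<r\le1$, we have $1+|U|\le3\max\{r,|U-t|\}/r$. Markov's inequality yields
$$\Pr\big(|U^{(\ell)}-U|\ge\max\{r,|U-t|\}\mid\mathbf Z\big)\le C(r_\ell/r)^4, \tag{7}$$
where $t$ may depend on $\mathbf Z$. Moreover,
$$\mathrm E\big|[U^{(\ell)}]-[U]\big|^4\le Cr_\ell^4. \tag{8}$$
To see this, use (6) when $U\in[-1,2]$, and use (7) with $t=[U]$ and $r=1$ otherwise.

Define $\beta_\ell$ by (2) for all $\ell\ge0$. For every $i$ and every $k\le\ell$,
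$$\beta_\ell\le(L_i+\ell)^2/L_i,\qquad\beta_\ell\le(1+\ell-k)^2\beta_k. \tag{9}$$
In particular, $\beta_\ell\le4L_i$ for $\ell\le L_i$, and $\beta_\ell\le CL$ for $\ell\le L$.

The mean oscillation of a function $g$ at a point $u$ and level $k$ is
$$\omega_k(g,u)=\inf_{x\in\mathbb R}\ \frac1{2r_k}\int_{u-r_k}^{u+r_k}|g(t)-x|\,dt .$$

#### A.1.1. Lemmas

**Lemma A.1.** *With probability at least $0.96$ over the location and pilot cells, both of the following hold.*

*(i) $1/5\le F\le4/5$ on $[0,1]$.*

*(ii) For every $i$ and every $t$ with $w(t)>0$, we have $\mu[t-2r_{L_i},t+2r_{L_i}]\le C2^{-L_i/8}$.*

*Proof.* We use the DKW inequality (Massart, 1990): an empirical distribution function of $k$ i.i.d. observations has uniform error above $x$ with probability at most $2e^{-2kx^2}$.

Let $F_\Lambda$ be the distribution function of $\Lambda$, and let $S_0$ be the depth of the location cells. Suppose $|t|\le M+1$ and $|\Lambda-t|\ge\delta$. By Condition 4.2, the replicate mean differs from $\Lambda$ by at least $|\Lambda-t|$ with conditional probability at most $C/S_0^2$. Take $S_0$ and the number of location cells large. Then, with probability at least $0.98$,
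$$F_\Lambda(t-\delta)-0.02\le\widetilde F(t)\le F_\Lambda(t+\delta)+0.02\qquad(|t|\le M+1).$$
On this event $a=q^-$ satisfies (3), because $q^-+5\delta<q^+$. Every solution of (3) has $F_\Lambda(a+2\delta)\ge0.21$ and $F_\Lambda(a+3\delta)\le0.79$. This proves (i).

By DKW, for every $i$, the measure $\nu_i$ is within $2^{-L_i/8}$ of the law of $U^{(L_i)}$ on all intervals, except with total probability at most $\sum_i2\exp(-2^{L_i/4}/2)\le0.02$.

Fix $i$ and $t$ with $w(t)>0$, and put $r=r_{L_i}$. Then $t\in(0,1)$ and $R_{i,r}(t)<2^{L_i/8}$. By (6), there is a constant $A$ such that $|U^{(L_i)}-U|\le Ar$ with conditional probability at least $1/2$ whenever $|U-t|\le2r$. Hence
$$\tfrac12\mu[t-2r,t+2r]\le\nu_i\{x:|x-t|\le(A+2)r\}+2^{-L_i/8}\le\sqrt{(A+3)r}\,R_{i,r}(t)+2^{-L_i/8}.$$
Since $\sqrt r=2^{-L_i/4}$, this proves (ii). ∎

We call the event in Lemma A.1 the *good event*. The next lemma is deterministic, and its bound does not grow with the number of stages.

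**Lemma A.2.** *For any probability measures $\nu_1,\dots,\nu_m$, the weight $w$ takes values in $[0,1]$, vanishes outside $(0,1)$, and has $\int w\ge1/8$. For every $u\in\mathbb R$,*
$$\sum_{k\ge0}\beta_k\,\omega_k(w,u)^2\le C,\qquad\omega_k(w,u)\le C2^{-(k-L_m)/2}\quad(k\ge L_m).$$

*Proof.* We have $\int_0^1R_{i,r}\le1+2\sqrt2\le4$. Jensen's inequality gives $\int_0^1(1-v_i)\le16/L_i$. By (1),
$$\int w\ge\frac14-\sum_i\frac{16}{L_i}\ge\frac18 .$$

*Step 1: oscillation of one potential.* Drop the index $i$, and let $r\le\varrho$. Fix $x$ and put $d=|u-x|$. Then
$$\frac1{2\varrho}\int_{u-\varrho}^{u+\varrho}\big|(|t-x|+r)^{-1/2}-(d+\varrho)^{-1/2}\big|\,dt\le\frac{C\varrho}{(d+\varrho)^{3/2}}\le C\big\{(d+\varrho)^{-1/2}-(d+\sqrt2\varrho)^{-1/2}\big\}.$$
For $d\ge2\varrho$, the first inequality follows from the mean value theorem. For $d<2\varrho$, the averages of both terms are at most $C\varrho^{-1/2}$. The second inequality again follows from the mean value theorem.

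For $|t-u|\le\varrho$ we have $|t-x|+r\le2(d+\varrho)$, so $R_r(t)\ge R_\varrho(u)/\sqrt2$. Integrating the last display against $\nu$ therefore gives
$$\frac1{2\varrho}\int_{u-\varrho}^{u+\varrho}|\log R_r(t)-\log R_\varrho(u)|\,dt\le C\Big(1-\frac{R_{\sqrt2\varrho}(u)}{R_\varrho(u)}\Big). \tag{10}$$
Differentiating the kernel also shows that $\log R_r$ is $1/(2r)$-Lipschitz.

*Step 2: oscillation of one factor.* Put
$$c_{ik}=\Big(1-\frac8{L_i}\log_2R_{i,r_{\min\{k,L_i\}}}(u)\Big)_+,\qquad D_{ik}=1-\frac{R_{i,r_{k-1}}(u)}{R_{i,r_k}(u)}.$$
Both lie in $[0,1]$, and $c_{ik}=v_i(u)$ for $k\ge L_i$. Let $e_{ik}$ be the average of $|v_i-c_{ik}|$ over $[u-r_k,u+r_k]$. Step 1 gives
$$e_{ik}\le\frac{CD_{ik}}{L_i}\quad(k<L_i),\qquad e_{ik}\le\frac{C\,2^{-(k-L_i)/2}}{L_i}\quad(k\ge L_i). \tag{11}$$
Since $D_{ik}\le\log R_{i,r_k}(u)-\log R_{i,r_{k-1}}(u)$ and $R_{i,r}\ge1$, telescoping gives
$$\sum_{0\le k<L_i}D_{ik}^2\le\min\{L_i,\ \log R_{i,r_{L_i}}(u)\}\le L_i\{1-v_i(u)\}. \tag{12}$$

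*Step 3: the product.* Replace the factors of $w$ by constants, one at a time. All factors lie in $[0,1]$ and $v_0$ is 1-Lipschitz, so
$$\omega_k(w,u)\le r_k+\sum_{i=1}^mx_{ik},\qquad x_{ik}=c_{1k}\cdots c_{i-1,k}\,e_{ik}.$$
With (11), this proves the claim for $k\ge L_m$.

For the sum, use the norm $\|x\|^2=\sum_k\beta_kx_k^2$. The sequence $(r_k)$ has bounded norm by (9) with $i=1$. Put $L_0=0$, and split each sequence $(x_{ik})_k$ into three parts.

- On $k<L_{i-1}$, its squared norm is at most $CL_{i-1}^2/L_i^2\le C/L_i$.
- On $k\ge L_i$, its squared norm is at most $C\sum_{k\ge L_i}(L_i+k)^2L_i^{-3}2^{L_i-k}\le C/L_i$.
- On $L_{i-1}\le k<L_i$, the product $c_{1k}\cdots c_{i-1,k}$ equals $\Pi_i=v_1(u)\cdots v_{i-1}(u)$. By (11) and (12), the squared norm is at most $C\Pi_i^2\{1-v_i(u)\}\le C(\Pi_i-\Pi_{i+1})$.

Parts of the first two kinds have total norm at most $C\sum_iL_i^{-1/2}\le C$. Parts of the third kind have disjoint supports, so their squared norms add. That sum telescopes and is at most $C$. ∎

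From now on we condition on location and pilot cells in the good event.

**Lemma A.3.** *Let $a:[0,1]\to\mathbb R$ satisfy $|a|\le C$ and $|a(s)-a(t)|\le C|F(s)-F(t)|$. Put $g=wa$, extended by zero, and $G(u)=\int_u^\infty g$. Then*
$$\sum_{\ell=1}^L\beta_\ell\,2^\ell\,\mathrm E(\Delta_\ell G)^2\le C,\qquad2^\ell\,\mathrm E(\Delta_\ell G)^2\le C2^{-L/8}\quad(\ell>L). \tag{13}$$

*Proof.* Put $\eta_k=1$ for $k<L_1$, and $\eta_k=2^{-L_i/8}$ for $L_i\le k<L_{i+1}$, where $L_{m+1}=\infty$.

If $w$ vanishes on $I=[u-r_k,u+r_k]$, then $\omega_k(g,u)=0$. Otherwise choose $t_0\in I$ with $w(t_0)>0$. Lemma A.1(ii) gives $|a-a(t_0)|\le C\mu(I)\le C\eta_k$ on $I\cap[0,1]$. In both cases,
$$\omega_k(g,u)\le C\omega_k(w,u)+C\eta_k .$$
By (1) and (9),
$$\sum_{k\le L}\beta_k\eta_k^2\le4L_1^2+\sum_{i<m}4L_{i+1}^{-2}+CL^22^{-L_m/4}\le C.$$
Lemma A.2 now gives, for all $u$ and all $k\ge0$,
$$\sum_{k\le L}\beta_k\,\omega_k(g,u)^2\le C,\qquad\omega_k(g,u)^2\le C\min\{1,2^{L_m-k}\}+C2^{-L_m/4}. \tag{14}$$

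Let $\varrho=\max\{|U'-U|,|U''-U|\}$. The difference $\Delta_\ell G$ is half the difference of the integrals of $g$ over two adjacent intervals of equal length. It is unchanged if a constant is subtracted from $g$. Therefore $\varrho\le r_k$ implies $|\Delta_\ell G|\le r_k\omega_k(g,U)$.

Also, $G$ is bounded and is constant on each side of $(0,1)$. Thus $\Delta_\ell G\ne0$ implies $\varrho>|U-[U]|$. By (7),
$$\Pr(\Delta_\ell G\ne0,\ \varrho>r_k\mid\mathbf Z)\le C4^{k-\ell}.$$
Split according to whether $\varrho\le r_\ell$, or $r_{k+1}<\varrho\le r_k$ for some $k<\ell$, or $\varrho>1$. This gives
$$2^\ell\,\mathrm E\{(\Delta_\ell G)^2\mid\mathbf Z\}\le C\sum_{k=0}^\ell2^{k-\ell}\omega_k(g,U)^2+C2^{-\ell}. \tag{15}$$

By (9), $\sum_{\ell\ge k}\beta_\ell2^{k-\ell}\le C\beta_k$ and $\beta_0\le C$. The first bound in (13) follows from (14) and (15).

For $\ell>L$, the right side of (15) is at most $C(\ell-L_m+2)2^{L_m-\ell}+C2^{-L_m/4}$. This is at most $C2^{-L/8}$, which proves the second bound. ∎

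**Lemma A.4.** $\mathrm E\int w(\widehat F-F)^2\le Cn^{-1/2}$.

*Proof.* Let $d_\ell(t)=\Pr(1\{U^{(\ell)}\le t\}\ne1\{U\le t\})$. By (8),
$$\int_0^1d_\ell=\mathrm E\big|[U^{(\ell)}]-[U]\big|\le Cr_\ell .$$
For $\ell\ge1$, the second moment of $\Delta_\ell1\{u\le t\}$ is at most $C\{d_\ell(t)+d_{\ell-1}(t)\}$. Hence
$$\int_0^1\operatorname{Var}\widehat F(t)\,dt\le C\sum_{\ell\le L}\frac{r_\ell}{n_\ell}\le\frac{C\,2^{L/2}\max_{\ell\le L}\beta_\ell}{n}\le Cn^{-1/2},$$
because $2^{L/2}\le Cn^{4/9}$.

The bias of $\widehat F(t)$ is at most $d_L(t)$ in absolute value. If $w(t)>0$, then Lemma A.1(ii) and (7) give
$$d_L(t)\le\mu[t-r_{L_m},t+r_{L_m}]+C(r_L/r_{L_m})^4\le C2^{-L/16}.$$
Thus $\int wd_L^2\le C2^{-L/16}r_L=C2^{-9L/16}\le Cn^{-1/2}$. ∎

#### A.1.2. Proof of Theorem 4.4

*Proof.* Consider genes 1 and 2, with true correlation $\rho$, and condition on their good events. Condition 4.3 bounds the smallest eigenvalue of $\boldsymbol\Sigma$ below by $1/M$. Hence $|\rho|\le1-1/M$. Since the $g_j$ are nondecreasing,
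$$\Pr(U_1\le s,U_2\le t)=H_\rho(F_1(s),F_2(t)).$$

*Step 1: linearization.* The function $\bar H_\rho$ is bounded on $\mathbb R^2$. On $[1/10,9/10]^2$ it equals $H_\rho$, whose derivatives up to order two are uniformly bounded there. Its first-order Taylor remainder about any point of $[1/5,4/5]^2$ is therefore at most $C$ times the squared displacement, on all of $\mathbb R^2$.

Let $\partial_1$ denote the derivative in the first argument. Define
$$a_1(s)=\int w_2(t)\,\partial_1H_\rho(F_1(s),F_2(t))\,dt\qquad(0\le s\le1),$$
and define $a_2$ symmetrically. These functions satisfy the hypotheses of Lemma A.3. Put
$$W_j(u)=\int_u^\infty w_j,\qquad A_j(u)=\int_u^\infty w_ja_j,\qquad\varphi(\mathbf u)=W_1(u_1)W_2(u_2)-A_1(u_1)-A_2(u_2).$$
Expanding (5) about $(F_1(s),F_2(t))$ gives
$$|\Psi_{12}(\rho)|\le|\widehat P\varphi-\mathrm E\varphi(\mathbf U)|+C\sum_{j=1}^2\int w_j(\widehat F_j-F_j)^2. \tag{16}$$

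*Step 2: the linear term.* Use the identity
$$\tfrac12(x'y'+x''y'')=\tfrac14(x'+x'')(y'+y'')+\tfrac14(x'-x'')(y'-y'').$$
Since $0\le W_j\le1$ and $|W_j(u)-W_j(u')|\le|[u]-[u']|$, it yields
$$|\Delta_\ell(W_1W_2)|\le|\Delta_\ell W_1|+|\Delta_\ell W_2|+\big|[U_1']-[U_1'']\big|\,\big|[U_2']-[U_2'']\big|.$$
By (8) and Cauchy–Schwarz, the last term has second moment at most $C4^{-\ell}$. Lemma A.3 applies to $W_j$ and $A_j$, so (13) also holds with $\varphi$ in place of $G$.

The main cells are independent. Therefore
$$\operatorname{Var}(\widehat P\varphi)\le\frac{C\beta_0}n+\frac1n\sum_{\ell=1}^L\beta_\ell2^\ell\,\mathrm E(\Delta_\ell\varphi)^2\le\frac Cn .$$
The function $\varphi$ is bounded and continuous, so $\mathrm E\varphi(\mathbf U^{(\ell)})\to\mathrm E\varphi(\mathbf U)$. The bias thus satisfies
$$|\mathrm E\widehat P\varphi-\mathrm E\varphi(\mathbf U)|\le\sum_{\ell>L}\mathrm E|\Delta_\ell\varphi|\le C2^{-9L/16}\le Cn^{-1/2}.$$
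Together with (16) and Lemma A.4, this gives $\mathrm E|\Psi_{12}(\rho)|\le Cn^{-1/2}$.

*Step 3: inversion and the median.* The derivative of $H_\rho(x,y)$ in $\rho$ is the bivariate normal density at $(\Phi^{-1}(x),\Phi^{-1}(y))$ (Plackett, 1954). It is bounded below on the clipped range. Since $\int w_j\ge1/8$, we have $\Psi_{12}'\le-c$ on the search interval. The minimizer $\hat\rho$ of $|\Psi_{12}|$ therefore satisfies $|\hat\rho-\rho|\le2|\Psi_{12}(\rho)|/c$.

By Markov's inequality and Lemma A.1, $|\hat\rho-\rho|\le Cn^{-1/2}$ with unconditional probability at least $3/4$. By Hoeffding's inequality, the median over $\lceil40\log p\rceil$ batches violates this bound with probability at most $p^{-5}$. A union bound over pairs proves the first assertion.

*Step 4: the additional assumption.* Suppose $\Pr(\Lambda_j\in I)\le M|I|^{1/4}$. Omit the pilot cells, and use $w_j=v_0$ and $\beta_\ell=(1+\ell)^2$. A batch then costs at most $Cn$.

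The conclusion of Lemma A.1(ii) now holds by assumption. Also $\omega_k(g,u)\le C2^{-k/8}$, which gives (14) directly. The remaining arguments use only the second inequality in (9), the bound $\beta_0\le C$, and $\max_{\ell\le L}\beta_\ell\le CL^2$. All three hold, so we may take $n=cN$. ∎

### A.2. Proofs for Theorem 4.5

All constants in this section are absolute. We build models from independent blocks of three genes.

Let $Z,W,W_1,W_3$ be independent standard normal variables, and put
$$Z_1=\frac{Z+W_1}{\sqrt2},\qquad Z_3=\frac{Z+W_3}{\sqrt2},\qquad\xi_\tau=Z+\sqrt\tau\,W,\qquad Z_2=\frac{\xi_\tau}{\sqrt{1+\tau}}.$$
The correlation matrix $\boldsymbol\Sigma^\tau$ of $(Z_1,Z_2,Z_3)$ has $\Sigma^\tau_{12}=\Sigma^\tau_{23}=(2+2\tau)^{-1/2}$ and $\Sigma^\tau_{13}=1/2$. Its inverse satisfies
$$\boldsymbol\Theta^0=\begin{pmatrix}2&-\sqrt2&0\\-\sqrt2&3&-\sqrt2\\0&-\sqrt2&2\end{pmatrix},\qquad\Theta^\tau_{13}=-\frac{2\tau}{1+3\tau}.$$
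For small $\tau>0$, the graph changes from a path to a triangle. Both precision matrices have absolute row sums below 6, all edges have strength at least $\tau$, and $|\Sigma^\tau_{12}-\Sigma^0_{12}|\ge\tau/3$.

A *$\tau$-pair* consists of two Poisson models for one block, called its *states*, with correlation matrices $\boldsymbol\Sigma^0$ and $\boldsymbol\Sigma^\tau$. We require all levels to lie in $[1,2]$ and to have interquartile range at least $1/6$. Put $\lambda(x)=1+\Phi(x)$. Genes outside the blocks are independent and have $g_j=\lambda$.

Every model assembled in this way lies in $\mathcal P(6)$. Its network determines the states of all blocks, and so does any estimate of $\boldsymbol\Sigma$ with error at most $\tau/7$. It therefore suffices to show that uniformly random states are misidentified with probability at least $1/25$, for some $\tau\ge7\epsilon$.

For a $\tau$-pair, let $\alpha(S)=\int\sqrt{dP\,dQ}$, where $P$ and $Q$ are the laws of one cell of depth $S$ in the two states. Put $d(S)=-\log\alpha(S)$. By sufficiency, we may compute $\alpha(S)$ from the total counts.

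#### A.2.1. Lemmas

**Lemma A.5.** *In each of the following cases, blocks can be assembled so that every rule misidentifies some uniformly random state with probability at least $1/25$.*

*(i) The design is fixed, and some $\tau$-pair satisfies $\sum_id(S_i)\le\frac12\log p$.*

*(ii) The design is sequential, $p$ is sufficiently large, and there are at most $\sqrt p$ $\tau$-pairs, indexed by $t$, with probability weights $\pi_t$ such that $\sum_t\pi_td_t(S)\le S/(20N)$ for all $S$.*

*Proof.* (i) Use $\lfloor p/3\rfloor\ge p/5$ copies of the pair. Le Cam's inequality states that $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ (Tsybakov, 2009, Lemma 2.3). Affinities multiply over cells, so the Bayes error for each block is at least $1/(4p)$. By independence, all states are identified with probability at most
$$(1-1/(4p))^{p/5}\le e^{-1/20}<24/25 .$$

(ii) Use $q=\lfloor\sqrt p/3\rfloor$ copies of each pair. The rule for choosing depths does not involve the unknown states, so the states remain independent under the posterior.

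For a block $a$ of type $t$, let $P_a$ be the posterior probability of its second state, and put $D_a=\sqrt{P_a(1-P_a)}$. Given the past and the next depth $S$, different blocks are updated independently. By Bayes' formula, the conditional mean of the updated $D_a$ is $\alpha_t(S)D_a$.

Let $A_t$ be the running sum of $d_t(S_i)$. For the analysis, stop the processes of type $t$ just before $A_t$ would exceed $\frac1{10}\log p$. This is a valid stopping rule because each depth is chosen before its cell is observed. The stopped processes $e^{A_t}D_a$ are martingales with uncorrelated increments across blocks. They start at $1/2$, are bounded by $p^{1/10}/2$, and run for at most $B$ steps.

Call a type *bad* if the final values of its $q$ martingales sum to less than $q/4$. By Chebyshev's inequality, this has probability at most $4p^{1/5}/q\le1/4$. Hence, with probability at least $1/2$, the bad types have total weight below $1/2$.

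On every path, $\sum_t\pi_t\sum_id_t(S_i)\le\frac1{20}\log p$. The types stopped early therefore have weight at most $1/2$. So with probability at least $1/2$, some type is neither bad nor stopped early. For that type, $\sum_aD_a\ge qp^{-1/10}/4$, and thus
$$\sum_aD_a^2\ge qp^{-1/5}/16\ge1 .$$
On this event, every vector of states has posterior probability at most $\prod_a(1-D_a^2)\le1/e$. The error probability is at least $(1-1/e)/2$. ∎

The next lemma is the main construction.

**Lemma A.6.** *There is $c_0>0$ such that, for $0<b\le h\le1/10$ and $0<\tau\le c_0bh^2$, some $\tau$-pair satisfies*
$$d(S)\le C\tau^2S\,\Gamma_{h,b}(S)\quad\text{for all }S\ge1,\qquad\Gamma_{h,b}(S)=\min\Big\{h^2S,\ 1+b^2S,\ \frac1{b^2h^4S}\Big\}.$$

*Proof.* For $0\le t\le\tau$ and $i\in\mathbb Z$, define
$$\chi_t(z)=ih+b(z-ih)+\frac{\pi t}h\sin\frac{2\pi z}h,\qquad z\in I_i=[ih-h/2,\ ih+h/2).$$
If $c_0\le1/40$, the slope of $\chi_t$ lies in $[b/2,3b/2]$ on each $I_i$, and $\chi_t$ maps $I_i$ into itself. Thus $\chi_t$ is strictly increasing and $|\chi_t(z)-z|\le h$.

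Take $\Lambda_1=\lambda(Z_1)$, $\Lambda_3=\lambda(Z_3)$ and $\Lambda_2=\lambda(\chi_t(\xi_t))$. All interquartile ranges are at least $\Phi(1/2)-\Phi(-1/2)>1/6$. The values $t=0$ and $t=\tau$ define the pair.

Reveal $v=(Z_1,Z_3)$ in place of $(Y_1,Y_3)$. This can only decrease the affinity. Let $f(z,v)$ be the density of $(\xi_t,v)$. Below, dots denote derivatives in $t$, and primes on $f$ and $\chi$ denote derivatives in $z$. Then
$$\dot f=\tfrac12f'',\qquad\iint\frac{(f')^2+(f'')^2}f\le C.$$
Let $q(x)=q(y\mid x)$ be the Poisson probability of $y$ at mean $S\lambda(x)$. The density of $(Y_2,v)$ is $P_t=\int q(\chi)f\,dz$, and
$$\dot P_t=\int\Big\{\dot\chi\,q'(\chi)f+\tfrac12q(\chi)f''\Big\}dz. \tag{17}$$

Let $\mathcal I=\sum_y\int\dot P_t^2/P_t\,dv$ be the Fisher information. If $\dot P_t=\int A\,dz$, then Cauchy–Schwarz gives
$$\mathcal I\le\|A\|_*^2:=\sum_y\iint\frac{A^2}{q(\chi)f}\,dz\,dv .$$
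We will also use the bound
$$\sum_y\frac{q^{(k)}(y\mid\tilde x)^2}{q(y\mid x)}\le CS^k\qquad(k=0,1,2;\ |\tilde x-x|\le S^{-1/2}). \tag{18}$$
To prove it, put $\mu=S\lambda(x)$ and $\tilde\mu=S\lambda(\tilde x)$. Differentiation gives
$$|q^{(k)}(\tilde x)|\le CS^{k/2}\{1+(y-\tilde\mu)^2/S\}\,q(\tilde x).$$
Also, $q(\tilde x)^2/q(x)$ equals $e^{(\tilde\mu-\mu)^2/\mu}\le C$ times the Poisson probability with mean $\tilde\mu^2/\mu$. That mean is within $C\sqrt S$ of $\tilde\mu$, so (18) follows from the fourth moment of the Poisson law.

We now rewrite (17) in three ways.

*Deep cells.* On each $I_i$, we have $q'(\chi)=\partial_z\{q(\chi)\}/\chi'$, and $\dot\chi$ vanishes at the endpoints. Integration by parts gives
$$A=q(\chi)\Big\{\tfrac12f''-\Big(\frac{\dot\chi f}{\chi'}\Big)'\Big\}.$$
Here $|\dot\chi|\le C/h$, $|\dot\chi'|\le C/h^2$, $\chi'\ge b/2$ and $|\chi''|\le Cb/h$. Hence $\mathcal I\le C/(b^2h^4)$.

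*Intermediate cells.* Put $\eta(z)=\cos^2(\pi z/h)$. Then $\dot\chi=-\eta'$, and $\eta$ vanishes at the endpoints of every $I_i$. Integration by parts gives
$$A=\eta\,\chi'q''(\chi)f+\eta\,q'(\chi)f'+\tfrac12q(\chi)f''. \tag{19}$$
By (18), $\mathcal I\le C(b^2S^2+S)$.

*Shallow cells.* Suppose $h^2S\le1$. The first term of (19) has norm at most $CbS\le ChS$. In the other two terms, replace $\chi(z)$ by $z$. By (18) and Minkowski's inequality, the change has norm at most $ChS$. Two integrations by parts show that the remaining integral is
$$\int\Big\{\eta\,q'(z)f'+\tfrac12q(z)f''\Big\}dz=\frac12\int\cos\frac{2\pi z}h\,q'(z)f'\,dz=-\frac h{4\pi}\int\sin\frac{2\pi z}h\,\{q''(z)f'+q'(z)f''\}\,dz.$$
Including its prefactor, the last integrand has norm at most $ChS$. Thus $\mathcal I\le Ch^2S^2$. When $h^2S>1$, this bound follows from the intermediate one.

We have shown that $\mathcal I\le CS\,\Gamma_{h,b}(S)$ for all $t\le\tau$. Integrating $\partial_t\sqrt{P_t}$ in $L^2$ gives
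$$1-\alpha(S)\le\tfrac12\|\sqrt{P_\tau}-\sqrt{P_0}\|_2^2\le\tfrac18\tau^2\sup_t\mathcal I .$$
For small $c_0$, the bound for deep cells makes this at most $1/2$. Then $d(S)\le2\{1-\alpha(S)\}$, and the lemma follows. ∎

The last lemma is needed only for part (d).

**Lemma A.7.** *Fix $0<c_1\le1/400$. Put $S_*=N^{1/3}(\log N)^{-2/3}$ and $\tau=c_1/(S_*\log N)$. For large $N$, some $\tau$-pair has $d(S)\le1/(2N)$ for all $S\le S_*$.*

*Proof.* Put $\sigma=\sqrt\tau$. In both states, take $\Lambda_j=1+1\{Z_j>0\}$ for $j=1,3$. Take $\Lambda_2=\lambda(X)$, where $X=\xi_\tau$ in the second state and $X=\zeta^{-1}(Z)$ in the first. The increasing function $\zeta$ is constructed below.

Given $Z=z$, the two indicators are independent Bernoulli$(\Phi(z))$ variables. Fix a pattern of these indicators. The probability of that pattern together with $\{X\le x\}$ is then a fixed linear combination of three functions, indexed by $k=1,2,3$. They are $\Phi(\zeta(x))^k$ in the first state and $\mathrm E\Phi(x+\sigma W)^k$ in the second.

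*Step 1: matching local averages.* Let $D_{a,e}(s)=\int_0^s\exp(-au-eu^2/2)\,du$, and consider the equations
$$\frac12\int_{-1}^1D_{a,e}(b_0+b_1\theta+b_2\theta^2)^k\,d\theta=\mathrm E\,D_{a,e}(W)^k,\qquad k=1,2,3.$$
Both sides are holomorphic for $(a,e)$ near zero. At $a=e=0$, a solution is $(b_0,b_1,b_2)=(0,\sqrt3,0)$. The Jacobian there has rows $(1,0,1/3)$, $(0,2/\sqrt3,0)$ and $(3,0,9/5)$, so it is invertible. The implicit function theorem gives a holomorphic solution $b_i(a,e)$ near zero, which is real for real arguments.

Put $s(x,\theta)=\sum_ib_i(\sigma x,\sigma^2)\theta^i$. For large $N$, this is defined for complex $|x|\le2\log N$. Since $\Phi(x+\sigma s)=\Phi(x)+\sigma\phi(x)D_{\sigma x,\sigma^2}(s)$,
$$\frac12\int_{-1}^1\Phi(x+\sigma s(x,\theta))^k\,d\theta=\mathrm E\,\Phi(x+\sigma W)^k,\qquad k=1,2,3. \tag{20}$$

Let $\vartheta$ be a triangle wave with period 1, range $[-1,1]$ and slopes $\pm4$. Put $h=20\sigma$ and
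$$\zeta(x)=x+\sigma s(x,\vartheta(x/h))\qquad(|x|\le\log N),$$
and extend $\zeta$ continuously with slope 1. For large $N$, we have $|s|\le2$, $|\partial_\theta s|\le2$ and $|\partial_xs|\le C\sigma$. Hence $\zeta'\ge1/2$ and $|\zeta(x)-x|\le2\sigma$. We obtain a $\tau$-pair.

*Step 2: the oscillation is invisible.* For $|\psi|\le1$, the function $K(x)=\sum_y\psi(y)q(y\mid x)$ is entire, and
$$|K(x)|\le\exp\{S(|\lambda(x)|-\operatorname{Re}\lambda(x))\}.$$
Put $\delta=\sqrt{\log N/S_*}$. For $|\operatorname{Im}x|\le2\delta$ and large $N$, we have $|\lambda(x)-\lambda(\operatorname{Re}x)|\le\delta$. Thus $|\lambda|-\operatorname{Re}\lambda\le\delta^2$ and $|K|\le N$. Cauchy's estimate gives $|K'|\le N^2$ for $|\operatorname{Im}x|\le\delta$.

After integration by parts, the total variation distance between the states is at most $C$ times the supremum, over $\psi$ and $k\le3$, of
$$\Big|\int_{\mathbb R}K'(x)\big\{\Phi(\zeta(x))^k-\mathrm E\Phi(x+\sigma W)^k\big\}dx\Big| .$$
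The range $|x|>\log N$ contributes at most $CN^2e^{-(\log N)^2/4}$.

On $|x|\le\log N$, equation (20) shows that the expression in braces is $\sum_{l\ne0}\gamma_l(x)e^{2\pi\mathrm ilx/h}$. Here $\gamma_l(x)$ is the $l$th Fourier coefficient of $t\mapsto\Phi(x+\sigma s(x,\vartheta(t)))^k$. It is holomorphic on the rectangle $|\operatorname{Re}x|\le\log N$, $|\operatorname{Im}x|\le\delta$.

As a function of $t$, the periodic function is continuous and piecewise smooth. Each term of its first two derivatives contains a factor $\phi$ or $\phi'$ evaluated at $x+\sigma s$. Two integrations by parts in $t$ therefore give $|\gamma_l(x)|\le Cl^{-2}e^{-(\operatorname{Re}x)^2/4}$ on the rectangle.

For each $l$, move the contour to $\operatorname{Im}x=\delta\operatorname{sign}(l)$. Summing the horizontal and vertical contributions gives the bound
$$CN^2\big(e^{-2\pi\delta/h}+e^{-(\log N)^2/4}\big).$$
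Since $\delta/h=\log N/(20\sqrt{c_1})\ge\log N$, this is at most $CN^{-4}$. Finally, $1-\alpha(S)$ is at most the total variation distance. ∎

#### A.2.2. Proof of Theorem 4.5

*Proof. Parts (a) and (b).* Let $T_1=100$ and $T_{i+1}=T_i^34^{T_i}$. In part (a), let $m$ be the largest integer with $T_{m+1}\le\sqrt N$. In part (b), use $\sqrt{\min\{N,p\}}$ instead. Since $T_{i+1}\le2^{2^{T_i}}$, we have $m\ge c\log^*N$ in part (a) and $m\ge c\log^*(\min\{N,p\})$ in part (b).

For $1\le i\le m$ and $1\le k\le T_i$, introduce a type with weight $1/(mT_i)$ and parameters
$$h=T_i^{-1/2},\qquad b=2^{-k}h .$$
There are at most $T_{m+1}$ types. Each has $1/(b^2h^4)=T_i^34^k\le T_{i+1}$, so $\Gamma_{h,b}(S)\le\min\{S/T_i,\ T_{i+1}/S\}$.

With $x=b^2S$, we also have $\Gamma_{h,b}(S)\le1+\min\{x,T_i^2/x\}$. As $k$ varies, $x$ runs through a geometric progression with ratio 4. The minima therefore sum to at most $3T_i$. It follows that
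$$\frac1{T_i}\sum_{k=1}^{T_i}\Gamma_{h,b}(S)\le\min\Big\{\frac S{T_i},\ 4,\ \frac{T_{i+1}}S\Big\}.$$
At most one $i$ satisfies $T_i\le S<T_{i+1}$. The other indices contribute two sums dominated by geometric series, each at most 2. Thus the weighted average of $\Gamma_{h,b}(S)$ over all types is at most $8/m$, at every depth $S$.

Take $\tau=c_1\sqrt{m/N}$. We have $m\le\sqrt N$ and $bh^2\ge T_{m+1}^{-1/2}\ge N^{-1/4}$, so Lemma A.6 applies when $c_1\le c_0$. For small $c_1$, it gives
$$\sum_t\pi_td_t(S)\le\frac{C\tau^2S}m\le\frac S{20N}.$$
Lemma A.5(ii) proves part (b). For a fixed design, sum this inequality over the cells. Some type then has $\sum_id_t(S_i)\le\frac1{20}\log p$, and Lemma A.5(i) proves part (a).

*Part (c).* The intervals $[X,X^6)$ with $X=N^{6^{-i}}$, for $1\le i\le J+1$, are disjoint. One of them contains no depth of the design. For that $X$, take $b=h=X^{-3/4}/10$. The first and third entries in the definition of $\Gamma_{h,b}$ give $\Gamma_{h,b}(S)\le CX^{-1/2}$ at every depth used.

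Take $\tau=c_1X^{1/4}N^{-1/2}$, which is at least $c_1N^{-1/2+6^{-J-2}}$. Since $X^{5/2}\le N^{1/2}$, we have $\tau\le c_0h^3$ for small $c_1$. Lemma A.6 gives $\sum_id(S_i)\le Cc_1^2\log p$, and Lemma A.5(i) applies.

*Part (d).* Take $S_*$ and $\tau=c_1(N\log N)^{-1/3}$ as in Lemma A.7. Let $S$ be the common depth.

If $S\le S_*$, that lemma gives $\sum_id(S_i)\le B/(2N)=\frac12\log p$.

If $S>S_*$, use the pair with $g_j=\lambda$ in both states. Revealing the Gaussian vector shows that $d(S)\le C\tau^2$. There are at most $B/S_*$ cells, so $\sum_id(S_i)\le C\tau^2B/S_*=Cc_1^2\log p$.

For small $c_1$, Lemma A.5(i) applies in both cases. ∎

### A.3. Proof of Corollary 4.6

*Proof.* Suppose $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\infty\le\epsilon_N$. Column $\boldsymbol\theta_j$ of $\boldsymbol\Theta$ is then feasible in step 4 of Algorithm 1. The minimizer therefore has $\|\hat{\boldsymbol\theta}_j\|_1\le M$, and
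$$\|\hat{\boldsymbol\theta}_j-\boldsymbol\theta_j\|_\infty\le M\|\boldsymbol\Sigma\hat{\boldsymbol\theta}_j-\mathbf e_j\|_\infty\le2M^2\epsilon_N .$$
Step 5 recovers every sign when $\kappa>4M^2\epsilon_N$. For small $\kappa$, this holds with $N=C\kappa^{-2}\log^*(1/\kappa)$. The error probability is at most $p^{-3}<1/25$.

Conversely, suppose a fixed design succeeds. By enlarging its nominal budget, assume $N\ge N_0$. Theorem 4.5(a) forces $\kappa>c\sqrt{\log^*N/N}$. For small $\kappa$, this excludes $N=N_0$ and gives $N\ge1/\kappa$. Hence $N\ge c\kappa^{-2}\log^*(1/\kappa)$.

For equal depths, Theorem 4.5(d) forces $N\log N\ge c\kappa^{-3}$, so $N\ge c\kappa^{-3}/\log(1/\kappa)$. Both lower bounds use only Poisson models. ∎
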